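# N-BIT PARITY NETWORKS WITH ONE HIDDEN LAYER NEED $N/(\log\log\log N)^2$ NEURONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with one hidden layer of threshold neurons and one threshold output are considered. All weights are arbitrary real numbers, and direct connections from the inputs to the output are allowed. It is proved that, for all sufficiently large $N$, if such a network computes the $N$-bit parity function, then every input is connected to more than $N/(\log\log\log N)^2$ hidden neurons. This determines the minimum number of neurons, and of connections, up to the factor $(\log\log\log N)^2$. The best previous bounds lose a factor $\log N$. The theorem also holds for a hidden layer of rectified linear neurons. The proof finds a small facet of the Boolean cube on which every threshold neuron has a dummy variable.

**Key words:** Neural networks, parity function, Gamba perceptrons, threshold circuits, slicing the hypercube

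**AMS Mathematics Subject Classification:** 68Q06, 68Q17, 05D40

## 1 Introduction

The $N$-bit parity function equals 1 on the vectors of $B^N=\{0,1\}^N$ with an odd number of ones, and 0 on the others. Put $\theta(u)=1$ for $u\ge0$ and $\theta(u)=0$ for $u<0$. A threshold neuron computes $\theta(\ell(x))$, where $\ell$ is a real affine form. All logarithms are to base 2.

We study networks given by the formulas

$$s_i=\theta\Big(\sum_{j=1}^N w_{i,j}x_j-T_i\Big),\qquad i=1,\dots,m, \tag{1}$$

$$s_0=\theta\Big(\sum_{j=1}^N w_{0,j}x_j+\sum_{i=1}^m v_is_i-T_0\Big). \tag{2}$$

If all $w_{0,j}$ vanish, the network is a *Gamba perceptron*. Otherwise it is a *generalized* one. Let $m(N)$ be the least $m$ for which a Gamba perceptron computes parity. Let $m^*(N)\le m(N)$ be the same number when direct connections are allowed.

Minsky and Papert [7] gave the estimates $\log N\le m(N)\le N$ and asked for better ones. A construction with direct connections gives $m^*(N)\le\lfloor N/2\rfloor$ [4], and $m(N)=N$ is proved for $N\le4$ in [3]. Arslanov [2] finds the exact minimum for ordered networks of unrestricted depth, using facets of the cube on which a neuron is constant. He leaves the minimality of both architectures (1)–(2) open. He also observes that $m(N)\ge m_1(N)$, where $m_1(N)$ is the least number of hyperplanes that slice all edges of $B^N$.

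For polynomially bounded weights, Paturi and Saks [11] obtained $\Omega(N/\log^2N)$ neurons by rational approximation. For arbitrary weights the strongest bounds have come through slicing. O'Neil [9] proved $m_1(N)=\Omega(\sqrt N)$. The exponent was raised in [17, 5, 13], and Xie [16] reached $N^{1-o(1)}$. The present record is $m_1(N)=\Omega(N/\log N)$, due to Wang and Zhang [15]; we quote it in the form given in [18]. Zhou and Li [18] combine it with a reduction from [11] to get $\Omega(N/\log N)$ neurons and $\Omega(N^2/\log N)$ connections for (1)–(2). In the other direction, $m_1(N)\le 4N/5+O(1)$ [14].

We prove that for all sufficiently large $N$

$$\frac{N}{(\log\log\log N)^2}<m^*(N)\le m(N)\le N, \tag{3}$$

and that more than $N^2/(\log\log\log N)^2$ connections are necessary. No restriction is placed on the weights in either layer. We do not reach a linear bound.

The proof does not look for an unsliced edge. Since the output neuron is linear in the $s_i$, it is enough to find a facet on which each hidden neuron ignores some variable, and different neurons may ignore different variables. We sample vertices with a weight of the form $\prod_\nu(h_\nu(x)^2+\tau_\nu^2)$, where the $h_\nu$ are affine. With suitable numbers $\tau_\nu$, an arbitrary neuron can be handled with $O(\log\log N)$ factors. A few variables chosen in advance then make this expensive treatment unnecessary for all but a small fraction of the neurons.

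Several ingredients have predecessors. Products of affine forms are the basic tool for exact covers of the cube by hyperplanes [1, 6, 12], and they appear in the plank theorem of Ortega-Moreno [10]. Setting aside a small set of overloaded coordinates goes back to [17]. Taking the difference of a network along one input is from [11], and alternating sums over a cube are from [7]. The only outside fact we use is the Fourier expansion on the cube [8].

Section 2 proves the theorem on facets. Section 3 applies it to parity networks and lists the problems that remain.

## 2 Facets on which threshold functions have dummy variables

For a vertex $x$ we denote by $x^j$ the vertex obtained by changing its $j$-th component. If an affine form $\ell$ has coefficient $a_j$ at $x_j$, then $|\ell(x^j)-\ell(x)|=|a_j|$. The constant term is never counted among the coefficients.

**Definition 1.** *An $r$-facet of $B^n$ is the set of vertices obtained by fixing $n-r$ components. The other $r$ variables are called free. A free variable $x_j$ is a dummy variable of a function $s$ on the facet if $s(x)=s(x^j)$ for all vertices $x$ of the facet.*

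We begin with the measures used in the proof. Consider $D$ *factors* $(h_\nu,\tau_\nu)$, with repetitions allowed. Here $h_\nu$ is an affine form on $\mathbb R^n$, $\tau_\nu\ge0$, and $h_\nu^2+\tau_\nu^2$ is positive on $B^n$. Put

$$F(x)=\bigotimes_{\nu=1}^D\big(h_\nu(x),\tau_\nu\big)\in\mathbb R^{2^D},\qquad Z=\sum_{x\in B^n}|F(x)|^2,$$

$$\mu(x)=\frac{|F(x)|^2}{Z}=\frac1Z\prod_{\nu=1}^D\big(h_\nu(x)^2+\tau_\nu^2\big),\qquad \Delta(x,j)=\frac{|F(x)-F(x^j)|^2}{|F(x)|^2}. \tag{4}$$

Call the pair $(x,j)$ *rough* if $\Delta(x,j)>1/100$, and *smooth* otherwise.

Let $\lambda\ge1$. A factor $(h,\tau)$ is *$\lambda$-sensitive* at $(x,j)$ if $\tau>0$ and

$$|h(x)|\le\tau\le\lambda|a_j|,$$

where $a_j$ is the coefficient of $h$ at $x_j$.

**Lemma 2.** *The following statements hold.*

*(a) $\sum_{j=1}^n\mathbb E_\mu\,\Delta(x,j)\le4D$. Consequently $\sum_{j=1}^n\mu\{x:(x,j)\text{ is rough}\}\le400D$.*

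*(b) If $(x,j)$ is smooth, then $\mu(x)\le2\mu(x^j)$.*

*(c) If $p$ factors are $\lambda$-sensitive at $(x,j)$, then*

$$\Delta(x,j)\ge1-\Big(1-\frac1{16\lambda^2}\Big)^p.$$

*In particular, $(x,j)$ is rough if $p\ge\lambda^2/2$.*

**Proof.** (a) Each coordinate $f$ of $F$ is a polynomial of degree at most $D$. On the cube it therefore has an expansion

$$f(x)=\sum_{|S|\le D}\hat f(S)(-1)^{\sum_{j\in S}x_j}.$$

By Parseval's identity,

$$\sum_j\sum_x\big(f(x)-f(x^j)\big)^2=4\cdot2^n\sum_S|S|\,\hat f(S)^2\le4D\sum_xf(x)^2 .$$

Sum over the coordinates of $F$ and divide by $Z$. The second assertion follows from Markov's inequality.

(b) We have $|F(x^j)|\ge0.9\,|F(x)|$, so $\mu(x^j)\ge0.81\,\mu(x)$.

(c) Let $\varphi$ be the angle between $F(x)$ and $F(x^j)$. Let $\varphi_\nu$ be the angle between the plane vectors $v=(h_\nu(x),\tau_\nu)$ and $v'=(h_\nu(x^j),\tau_\nu)$. The distance from $F(x)$ to the line spanned by $F(x^j)$ is $|F(x)|\sin\varphi$, and scalar products multiply under tensor products. Hence

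$$\Delta(x,j)\ge\sin^2\varphi=1-\prod_\nu\big(1-\sin^2\varphi_\nu\big).$$

For a $\lambda$-sensitive factor, $|v|\le\sqrt2\,\tau_\nu$ and $|v'|\le|v|+|a_j|\le(\sqrt2\lambda+1)|a_j|$. Thus

$$\sin\varphi_\nu=\frac{\tau_\nu|a_j|}{|v|\,|v'|}\ge\frac1{2\lambda+\sqrt2}\ge\frac1{4\lambda}.$$

This gives the inequality. If $p\ge\lambda^2/2$, its right side is at least $1-\exp(-1/32)>1/100$. The lemma is proved.

The next lemma treats two kinds of forms together. A form with many large coefficients costs one factor. An arbitrary form costs $O(\log\log n)$ factors.

**Lemma 3.** *For every integer $r\ge2$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $0<\delta\le1$. Suppose that we are given*

- *affine forms $g_1,\dots,g_u$ and positive numbers $t_1,\dots,t_u$, such that each $g_\nu$ has at least $\delta n$ coefficients of absolute value at least $t_\nu$;*
- *affine forms $\ell_1,\dots,\ell_k$ without zeros on $B^n$, with coefficients $a_{ij}$.*

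*If*

$$u+k\log\log n\le c\,\delta n, \tag{5}$$

*then there is an $r$-facet $\Phi$ of $B^n$ such that*

*(i) $|g_\nu(y)|>t_\nu$ for all $\nu$ and all $y\in\Phi$;*

*(ii) for each $i$, all free variables $x_j$ of $\Phi$, with at most one exception, satisfy $|a_{ij}|<\min_{y\in\Phi}|\ell_i(y)|$.*

**Proof.** Put

$$q=2^{16+2r},\qquad c=\frac1{2000\,q^{10}},\qquad L=\lfloor2\log\log n\rfloor .$$

For the *levels* $s=1,\dots,L$ define

$$q_s=q^{(3/2)^{s-1}},\qquad n_s=\lceil n/q_s^8\rceil,\qquad w_s=\lceil q_s^2\rceil .$$

Then $\sum_s1/q_s\le2/q$. Also $(3/2)^{L-1}\ge\frac49\log n$, so $q_L\ge n\ge k$.

*Step 1: the choice of the measure.* A *marking* consists of a set $M$ of pairs $(i,s)$ and, for each $(i,s)\in M$, a set $S_{i,s}\subset\{1,\dots,n\}$. We require that

- $|S_{i,s}|=n_s$, and $a_{ij}\ne0$ for all $j\in S_{i,s}$;
- for each level $s$, every index $j$ lies in at most $w_s$ of the sets $S_{i,s}$.

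By counting incidences, the number of marked pairs of level $s$ is at most

$$w_sn/n_s\le2q_s^{10}. \tag{6}$$

Given a marking, put

$$\tau_{i,s}=q_s\min_{j\in S_{i,s}}|a_{ij}|\quad\text{for }(i,s)\in M,\qquad\tau_{i,s}=0\quad\text{otherwise}.$$

Take the factors $(g_\nu,t_\nu)$, together with eight copies of $(\ell_i,\tau_{i,s})$ for every $i$ and $s$. Their number does not depend on the marking, and by (5) it satisfies

$$D=u+8kL\le16\,c\,\delta n. \tag{7}$$

There are finitely many markings, and the empty one is allowed. Choose one that maximizes $2^{-10|M|}Z$, and let $\mu$ be its measure (4).

*Step 2: marked forms are usually small.* Deleting a pair $(i,s)$ from $M$ gives another marking. By maximality,

$$\mathbb E_\mu\Big(\frac{\ell_i^2}{\ell_i^2+\tau_{i,s}^2}\Big)^8\le2^{-10}.$$

The expression under the expectation is at least $2^{-8}$ where $|\ell_i|>\tau_{i,s}$. Therefore

$$\mu\{|\ell_i|>\tau_{i,s}\}\le\tfrac14\qquad\text{for }(i,s)\in M. \tag{8}$$

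If $|\ell_i(x)|\le\tau_{i,s}$, then the factor $(\ell_i,\tau_{i,s})$ is $q_s$-sensitive at $(x,j)$ for every $j\in S_{i,s}$. We draw two consequences.

First, no pair of level 1 is marked. Otherwise (8) and Lemma 2(a), (c) would give

$$4D\ge\frac34\cdot\frac{n_1}{16q^2}\ge\frac{3n}{64\,q^{10}},$$

which contradicts (7).

Second, let $H$ be the set of indices $j$ that lie in exactly $w_s$ of the sets $S_{i,s}$ for some level $s$. Fix such $j$ and $s$. By (8) and Markov's inequality, with probability at least $1/2$ at least half of the $w_s$ corresponding forms satisfy $|\ell_i(x)|\le\tau_{i,s}$. In that case $(x,j)$ is rough by Lemma 2(c). Lemma 2(a) now gives

$$|H|\le800D\le12800\,cn. \tag{9}$$

*Step 3: unmarked forms are rarely small.* For each $i$, let $s(i)$ be the largest level $s$ with $(i,s)\notin M$. It exists because level 1 has no marked pairs. If $s(i)=s<L$, then $(i,s+1)$ is marked. Using (6) for $s<L$, and $k\le q_L$ for $s=L$, we obtain

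$$\#\{i:s(i)=s\}\le2q_s^{15}. \tag{10}$$

Fix $i$ and write $s=s(i)$. By (9), at least $n_s$ indices lie outside $H$. Let $b_i$ be the $n_s$-th largest of the numbers $|a_{ij}|$ with $j\notin H$, and put

$$U_i=\{j\notin H:|a_{ij}|>b_i\}.$$

Then

$$|U_i|\le n_s-1<n/q_s^8. \tag{11}$$

Suppose that $b_i>0$. We may add $(i,s)$ to the marking, taking for $S_{i,s}$ the positions of the $n_s$ largest of these numbers. This is allowed because these positions lie outside $H$. The new value of $\tau_{i,s}$ is $q_sb_i$, and maximality gives

$$\mathbb E_\mu\Big(1+\frac{q_s^2b_i^2}{\ell_i^2}\Big)^8\le2^{10}.$$

Hence

$$\mu\{|\ell_i|\le b_i\}\le2^{10}q_s^{-16}. \tag{12}$$

If $b_i=0$, then (12) also holds, since $\ell_i$ has no zeros on the cube.

Call a vertex $x$ *bad* if $|g_\nu(x)|\le t_\nu$ for some $\nu$, or $|\ell_i(x)|\le b_i$ for some $i$. In the first case the factor $(g_\nu,t_\nu)$ is 1-sensitive at $(x,j)$ for at least $\delta n$ indices $j$, and all these pairs are rough. By Lemma 2(a), such vertices have total measure at most $400D/(\delta n)$. Together with (7), (10) and (12), this shows that the measure $\gamma$ of the bad vertices satisfies

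$$\gamma\le6400c+2^{11}\sum_s\frac1{q_s}\le6400c+\frac{2^{12}}q. \tag{13}$$

*Step 4: a random facet.* Choose a vertex $x$ according to $\mu$. Independently, choose independent uniform indices $j_1,\dots,j_r$. By Lemma 2(a), the probability $\rho$ that $(x,j_1)$ is rough is at most $400D/n\le6400c$.

Fix a subset of $\{j_1,\dots,j_r\}$, specified by positions in this list. Starting from $x$, change the corresponding components one after another. For fixed indices, the map from $x$ to the vertex reached after $v$ steps is a bijection of $B^n$. So Lemma 2(b) gives, for every set $E\subset B^n$,

$$\Pr\{\text{the first $v$ steps are smooth and end in }E\}\le2^v\mu(E).$$

The index used in step $v+1$ is independent of $x$ and of the earlier indices. Hence step $v+1$ is the first rough step with probability at most $2^v\rho$. It follows that the walk ends at a bad vertex with probability at most $2^r(\rho+\gamma)$. Summing over the $2^r$ subsets, the probability that some walk ends at a bad vertex is at most $4^r(\rho+\gamma)$.

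We exclude three more events.

- Two of the indices coincide. The probability is at most $r^2/n$.
- One of the indices lies in $H$. By (9), the probability is at most $12800\,cr$.
- Two of the indices lie in the same set $U_i$. By (10) and (11), the probability is at most $r^2\sum_s2q_s^{15}q_s^{-16}\le4r^2/q$.

By (13), the sum of all four probabilities is at most

$$4^r\Big(12800c+\frac{2^{12}}q\Big)+\frac{r^2}n+12800\,cr+\frac{4r^2}q .$$

Here $4^r2^{12}/q=1/16$, and each of the other terms is below $1/16$ for large $n$. So there is a choice for which none of these events occurs.

Let $\Phi$ be the facet through $x$ with free variables $x_{j_1},\dots,x_{j_r}$. It has no bad vertices, which gives (i). For each $i$, all its free indices except at most one lie outside $H\cup U_i$. These indices satisfy $|a_{ij}|\le b_i<|\ell_i(y)|$ for all $y\in\Phi$, which gives (ii). The lemma is proved.

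Lemma 3 with $u=0$ already gives a lower bound of order $N/\log\log N$ for parity. To do better, we choose part of the facet before the measure. Almost every neuron has some small coefficients among the chosen variables, and such a neuron can be replaced by a few forms of the cheap kind.

For an integer $e\ge1$, let $d=d_e(N)$ be the least integer $d\ge e$ such that

$$(d/2)^d\ge d^{2e}\log\log N. \tag{14}$$

For fixed $e$ and $N\to\infty$ we have $d\log d=(1+o(1))\log\log\log N$. In particular,

$$d_e(N)=o(\log\log\log N). \tag{15}$$

**Theorem 4.** *For every $e\ge1$ there is $c_e>0$ such that the following holds for all sufficiently large $N$, with $d=d_e(N)$. For any $k\le c_eN/d^2$ threshold functions on $B^N$, there is a $(d+e+1)$-facet on which each of them has at least $e$ dummy variables.*

**Proof.** Write the functions as $\theta(\ell_i(x))$, where $\ell_i$ has coefficients $a_{ij}$. After a small increase of the constant terms, which does not change the functions, no $\ell_i$ vanishes on $B^N$.

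Let $P_i$ be the set of positions of the $\lfloor N/d\rfloor$ largest numbers $|a_{ij}|$, with ties broken arbitrarily. Put $t_i=\min_{j\in P_i}|a_{ij}|$. Thus $|a_{ij}|\le t_i$ for $j\notin P_i$.

*Step 1: the variables chosen in advance.* Let $J$ be a uniformly random $d$-element subset of $\{1,\dots,N\}$, and put $A_i=J\cap P_i$. Call $i$ *exceptional* if $|A_i|\ge d-e+1$.

The expected number of $a$-element subsets of $A_i$ is at most $\binom da d^{-a}$. Therefore

$$\mathbb E\,2^{|A_i|}\le(1+1/d)^d<3,$$

$$\Pr\{i\text{ is exceptional}\}\le\binom d{e-1}d^{-(d-e+1)}\le d^{2e-d}.$$

By Markov's inequality we can fix $J$ so that

$$\sum_i2^{|A_i|}\le9k,\qquad\#\{i:i\text{ is exceptional}\}\le3k\,d^{2e-d}. \tag{16}$$

Put $n=N-d$. Write a vertex of $B^N$ as $(z,y)$, with $z\in\{0,1\}^J$ and $y\in B^n$. Then

$$\ell_i(z,y)=\ell_i(0,y)+\sum_{j\in J}a_{ij}z_j .$$

*Step 2: forms for the indices that are not exceptional.* For such $i$ the set $J\setminus A_i$ has at least $e$ elements. If $t_i=0$, the corresponding coefficients vanish, so these variables are dummy everywhere.

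Let $t_i>0$, and fix the values of $z_j$ for $j\in A_i$. As the other components of $z$ vary, the sum $\sum_{j\in J}a_{ij}z_j$ stays in a closed interval $I$ of length at most $dt_i$. Cover $I$ by $d$ intervals of the form $[\xi-t_i,\xi+t_i]$. For each of them take the form

$$g(y)=\ell_i(0,y)+\xi$$

together with the number $t_i$. Do this for all $2^{|A_i|}$ ways of fixing the values.

Suppose that $|g(y)|>t_i$ for all these forms. Then $-\ell_i(0,y)$ lies in none of the intervals $I$. Consequently the sign of $\ell_i(z,y)$ does not depend on the variables $z_j$ with $j\in J\setminus A_i$.

By (16), the total number of forms obtained in this step is $u\le9dk$. For large $N$, each of them has at least $\lfloor N/d\rfloor-d\ge n/(2d)$ coefficients of absolute value at least its number $t_i$.

*Step 3: forms for the exceptional indices.* For each exceptional $i$ take the $2^d$ forms $y\mapsto\ell_i(z,y)$, where $z\in\{0,1\}^J$. They have no zeros on $B^n$. By (16) and (14), their total number $k'$ satisfies

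$$k'\log\log n\le3k\,2^dd^{2e-d}\log\log N\le3k .$$

*Step 4: the facet.* Apply Lemma 3 with $r=e+1$ and $\delta=1/(2d)$. The forms of Step 2 are of the first kind, and those of Step 3 are of the second kind. Let $c$ be the constant of that lemma, and put $c_e=c/48$. Since $n\ge N/2$,

$$u+k'\log\log n\le12dk\le\frac{cN}{4d}\le c\,\delta n .$$

So (5) holds, and we obtain an $(e+1)$-facet $\Phi$ of $B^n$. Consider the facet $\{0,1\}^J\times\Phi$ of $B^N$.

If $i$ is not exceptional, then by (i) and Step 2 all variables in $J\setminus A_i$ are dummy variables of $\theta(\ell_i)$ on this facet.

If $i$ is exceptional, choose the $e$ free variables of $\Phi$ with the smallest $|a_{ij}|$. This choice does not depend on $z$. By (ii), each chosen variable satisfies $|a_{ij}|<|\ell_i(z,y)|$ for all $z$ and all $y\in\Phi$. Changing it cannot change the sign of $\ell_i$, so it is a dummy variable. The theorem is proved.

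## 3 Lower bounds for parity networks

The argument applies to more activation functions than $\theta$. Let

$$\sigma(u)=p_0(u)+\sum_{\nu=1}^bp_\nu(u)\,\theta(u-\xi_\nu), \tag{17}$$

where $p_0,\dots,p_b$ are real polynomials and the $\xi_\nu$ are real numbers. Examples are the threshold function $\theta(u)$ and the rectified linear function $u\,\theta(u)$. Consider the network

$$s_0=\theta(f(x)),\qquad f(x)=\ell_0(x)+\sum_{i=1}^mv_i\,\sigma(\ell_i(x)), \tag{18}$$

with arbitrary real $v_i$ and arbitrary real affine forms $\ell_0,\dots,\ell_m$. For $\sigma=\theta$ this is the network (1)–(2). We say that the input $x_j$ is *connected* to the hidden neuron $i$ if it has a nonzero coefficient in $\ell_i$.

**Theorem 5.** *Fix an activation function $\sigma$ of the form (17), and let $N$ be sufficiently large in terms of $\sigma$. If the network (18) computes the $N$-bit parity function, then every input is connected to more than $N/(\log\log\log N)^2$ hidden neurons. In particular, the network has more than $N/(\log\log\log N)^2$ hidden neurons and more than $N^2/(\log\log\log N)^2$ connections.*

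**Proof.** Choose $e\ge1$ larger than the degrees of all the polynomials in (17). Suppose that some input, say $x_1$, is connected to only $k\le N/(\log\log\log N)^2$ hidden neurons.

For each of these neurons $i$, each $\nu=1,\dots,b$ and each $\alpha\in\{0,1\}$, consider the threshold function

$$\theta\big(\ell_i(\alpha,x_2,\dots,x_N)-\xi_\nu\big)$$

on $B^{N-1}$. There are at most $2bk$ such functions. By (15), for large $N$ we have

$$2bk\le c_e\,\frac{N-1}{d_e(N-1)^2}.$$

Theorem 4 gives a facet $\Psi$ of $B^{N-1}$, of dimension greater than $e$, on which each of these functions has $e$ dummy variables. For a function $G$ on $B^N$ define

$$\Lambda(G)=\sum_{x\in\{0,1\}\times\Psi}(-1)^{x_1+\dots+x_N}\,G(x).$$

We claim that $\Lambda(f)=0$. We use the fact that a polynomial of degree less than $t$ has zero alternating sum over any $t$-facet.

The facet $\{0,1\}\times\Psi$ has dimension at least 2, so $\Lambda(\ell_0)=0$. If neuron $i$ is not connected to $x_1$, then the terms with $x_1=0$ and $x_1=1$ cancel, so $\Lambda(\sigma(\ell_i))=0$.

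Now let neuron $i$ be connected to $x_1$, and expand $\sigma(\ell_i)$ by (17). The term $p_0(\ell_i)$ has degree less than $e$, so it contributes zero. For a term $p_\nu(\ell_i)\,\theta(\ell_i-\xi_\nu)$, treat the two halves $\{\alpha\}\times\Psi$ separately. Partition each half into $e$-facets whose free variables are $e$ dummy variables of the threshold factor on that half. On each such facet the threshold factor is constant, so the term is a polynomial of degree less than $e$. Its alternating sum is therefore zero. This proves the claim.

On the other hand, the network computes parity. So $f(x)<0$ at the even vertices and $f(x)\ge0$ at the odd ones. Every term of $\Lambda(f)$ is then nonpositive, and the terms at even vertices are negative. Hence $\Lambda(f)<0$, a contradiction. The theorem is proved.

For $\sigma=\theta$, Theorem 5 gives (3). The known constructions with $N$ or $\lfloor N/2\rfloor$ hidden neurons have $O(N^2)$ connections. Thus, for both architectures, they are optimal in neurons and in connections up to the factor $(\log\log\log N)^2$. The result is asymptotic: the constants in the proof are very large, and it gives no information for small $N$.

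The remaining factor is tied to the dimension of the facet. Consider the $\lfloor N/r\rfloor$ functions

$$\theta(x_1+\dots+x_N-ri),\qquad i=1,\dots,\lfloor N/r\rfloor .$$

On every $r$-facet one of them is not constant. Being symmetric, it has no dummy variable there. So a version of Theorem 4 for linearly many functions would have to produce facets of bounded dimension.

This suggests the following problems.

1. Are there constants $r$ and $c>0$ such that, for large $N$, any $cN$ threshold functions on $B^N$ admit an $r$-facet on which each has a dummy variable? The proof of Theorem 5 would then give $m^*(N)=\Omega(N)$.

2. Does the lower bound in (3) also hold for $m_1(N)$? Our argument does not give this, because different neurons have different dummy variables. If it fails for arbitrarily large $N$, then $m(N)>m_1(N)$ for infinitely many $N$, which would answer a question of [2].

The question from [2] of whether $m(N)=N$ for all $N$ remains open.

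## 4 Conclusions

We have shown that, for sufficiently large $N$, a threshold network with one hidden layer needs more than $N/(\log\log\log N)^2$ hidden neurons to compute $N$-bit parity. This holds with arbitrary real weights and with direct input–output connections. The bound applies separately to the neurons connected to each input, and it extends to every fixed activation function of the form (17). The best earlier bound was $\Omega(N/\log N)$, and the constructions in [7, 4] use $N$ and $\lfloor N/2\rfloor$ neurons. The problem of Minsky and Papert is thus solved up to the square of a triple logarithm.
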